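# Subjective Distortion: A Fixed Switching Cost That Makes the Shannon Limit PSPACE-Hard to Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large an encoder and decoder must be to approach the rate-distortion function when the distortion depends on the previous reproduction symbol. We construct one uniform i.i.d. source on a finite alphabet, and one distortion function, equal to a 0/1 per-letter distortion plus a 0/1 switching cost. At distortion zero, circuits of size polynomial in $1/\varepsilon$ come within $\varepsilon$ of the limit, in both rate and distortion, if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. Without the switching cost, the limit is the same and a scalar quantizer attains it. Conversely, if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, then such circuits exist for every finite-alphabet problem of this type with rational parameters. The alphabets in our construction are large, but nothing in it depends on $\varepsilon$.

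## I. Introduction

Suppose that a bacterium must express an enzyme suited to the sugar around it, and pays whenever it changes enzymes. Or suppose that a recommendation engine must suit a viewer's mood without jumping between unrelated series. Each agent acts on limited information, and each action changes the price of the next one. Rate-distortion theory gives the best performance that the information permits. Can an agent with modest computing resources come close to it?

Abin, Gohari and Eckford [1] model such problems by an i.i.d. source and a *subjective distortion* $d(x_i,y_i,y_{i-1})$, a case of the context-dependent fidelity criteria in [2], [3]. They give inner and outer bounds on $R(D)$. They leave open how a simple encoder and decoder, such as a single-letter code [4], might reach the limit.

The corresponding memoryless question has encouraging answers. For a fair coin under Hamming distortion, polar codes attain the rate-distortion function [5], with complexity polynomial in the reciprocal of the gap [6].

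The closest negative results concern tasks in which the model is part of the input. These include designing an optimal quantizer [7], computing an optimal test channel [8], and approximating the capacity of a channel with memory, which is PSPACE-hard with feedback [9] and can be uncomputable [10]. They do not exclude efficient codes for each fixed model. Pseudorandom sources resist efficient compression [11], but there the source is not memoryless.

Our main contribution is a single finite problem, with a uniform i.i.d. source, in which every nearly optimal code can be used to decide quantified Boolean formulas. The proof makes no assumption on the structure of the code. We also show that polynomial space always suffices. Together, these results identify the exact complexity assumption under which subjective distortion can be handled efficiently.

We use several earlier ideas. The underlying interactive proof is that of Shamir [12], in Shen's form [13]. Such proofs were connected with packing programs and polynomial space in [14], [15]. Running computations at all scales inside one translation-invariant system is familiar from tilings [16] and from two-dimensional Hamiltonians [17]. Enforcing a computation by local linear relations is in the spirit of the Feynman–Kitaev construction [18]. The difficulty here is to do this in one dimension, on a tape that is uniformly random.

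Section II gives the setup. Section III gives the achievability result, Section IV gives the lower bound, and Section V discusses consequences. The proofs are in the Appendix.

## II. Problem Setup and Scientific Motivation

Let $X_1,X_2,\dots$ be i.i.d. with law $p_X$ on a finite set $\mathcal X$, and let $\mathcal Y$ be a finite set of actions. As in [1], an encoder maps $X^n$ to a message, and a decoder maps the message to $Y^n$. The distortion is
$$\bar d(x^n,y^n)=\frac1n\sum_{i=1}^n d(x_i,y_i,y_{i-1}),$$
where $y_0$ is fixed. The function $R(D)$ is the infimum of the rates at which $\limsup_n\mathbb E\,\bar d\le D$ is achievable. Logarithms are to base 2.

In [1], the encoder is a genie that advises the agent. A physical system must implement both the genie and the agent, so we count the cost of both.

**Definition 1.** Let $R(D)<\infty$. An *$\varepsilon$-code at $D$* has blocklength $n\ge1/\varepsilon$, rate at most $R(D)+\varepsilon$, and expected distortion at most $D+\varepsilon$. Let $S(\varepsilon)$ be the least total size of Boolean circuits for the encoder and decoder of such a code. The problem has *polynomial gap at $D$* if $S(\varepsilon)\le\varepsilon^{-O(1)}$ as $\varepsilon\to0$.

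The condition $n\ge1/\varepsilon$ ensures that the code can be used repeatedly, with only $O(\varepsilon)$ extra distortion at the junctions. Definition 1 does not charge for *finding* the circuits. This suits an organism, whose design may be the result of a very long search.

The inclusion $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$ says that every problem solvable in polynomial space has circuits of polynomial size. It is believed to be false, and it would collapse the polynomial hierarchy [19].

## III. Achievability via Polynomial Space

**Theorem 1.** *Let $p_X$ and $d$ be rational, and let $R(D)<\infty$. There are $\varepsilon$-codes at $D$ of blocklength $\varepsilon^{-O(1)}$ whose encoder and decoder are computed by fixed algorithms in space $\varepsilon^{-O(1)}$, given $\varepsilon^{-O(1)}$ bits of advice. In particular, if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, the problem has polynomial gap at $D$.*

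*Proof.* See Appendix A. ∎

The proof evaluates the Blahut–Arimoto iteration [20] recursively, without storing it, and draws a pairwise independent codebook from the result.

## IV. Lower Bounds

**Theorem 2.** *There are finite alphabets $\mathcal X,\mathcal Y$, an integer $M$, and a distortion function*
$$d(x,y,y')=\rho(x,y)+c(y,y'),\qquad \rho,c\in\{0,1\},$$
*such that the following hold for the uniform i.i.d. source at $D=0$.*

*(a) $R(0)=\log(|\mathcal X|/M)$. If $c$ is deleted, $R(0)$ is unchanged and is attained by a scalar quantizer with $|\mathcal X|/M$ levels.*

*(b) For some constant $C$ and all large $t$, the truth of quantified Boolean formulas of length $t$ is decided by a circuit of size at most $t^C S(t^{-C})$.*

The rest of this section builds the problem. Long runs in the source act as small computers. A nearly optimal code must make a claim at many such runs, and only true claims are compatible with the statistics of the source.

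### A. Switching costs via tiles

Consider *cells* indexed by $\mathbb Z$. Each cell has the same finite list of *fields*, each taking values in a finite set. Some are called *data* fields, and the others *charge* fields. Two of the data fields are a *mark* in $\{0,1\}$ and a *start field* in $\{0,1,2\}$.

A *tile* occupies some fields, other than marks, within four consecutive cells. It prescribes a joint law for them, with rational probabilities. It may have a *guard*, which is a condition on the marks within distance four. A *tile system* is a finite list of tiles, together with their translates.

**Definition 2.** A *pattern* $\Pi$ places tiles on disjoint sets of fields, and reveals a value for every other data field. All guards must hold, and the start field of a cell with mark 1 may not be revealed as 0.

Under the law $P_\Pi$, the tiles are independent, the revealed fields are fixed, and the remaining charge fields are independent and uniform.

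The system is *exact* if, for every $n$, there is a random pattern whose averaged law on cells $1,\dots,n$ is uniform.

**Lemma 1.** *Every exact tile system yields a problem satisfying Theorem 2(a), with the following properties. The fields of cell $i$ are a function of $X_{i-3},\dots,X_i$, and all fields are independent and uniform. The letter $Y_i$ lists tiles whose leftmost cell is $i$.*

*Moreover, let $\varepsilon$ be small and $\Lambda\le1/(2\varepsilon)$. For every $\varepsilon$-code at 0, there are an interval $I$ of $\Lambda$ cells and a random pattern $\Pi$ such that the following pairs are within $O\big(\sqrt{\Lambda\varepsilon\log(1/\varepsilon)}\big)$ in total variation:*

- *the fields on $I$ computed from $X^n$, and the tiles listed by $(Y_i)_{i\in I}$;*
- *the fields on $I$ drawn from $P_\Pi$, and the tiles of $\Pi$ whose leftmost cell is in $I$.*

*Proof.* See Appendix B. ∎

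### B. A verifier with little memory

For $t$ a power of two, consider the indicator of the true quantified Boolean formulas encoded in $t$ bits, with padding allowed. Let $\widehat Q_t$ be its multilinear extension over $\mathbb F_{2^t}$. A string $z$ of length $m=t^2+\log t$ specifies a point of $\mathbb F_{2^t}^{\,t}$ and a bit position. Let $f(z)$ be that bit of the value of $\widehat Q_t$ at that point. Put $f=0$ at other lengths. Then $f$ is computable in polynomial space.

A *verifier* is a deterministic machine with three extra instructions. It may *ask* a prover for a bit. It may *read* any position of a tape of coins, whose first $m$ coins hold $z$. It may *toss* a coin, replacing it by a fresh fair bit that the prover sees.

**Lemma 2.** *There is a verifier for claims "$f(z)=v$" that uses $O(\log m)$ work space, and polynomial time and coin tape. It never tosses the first $m$ coins. It tosses any other coin at most once, and does not read it beforehand.*

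*If the claim is true, a deterministic prover depending only on $z$ and the past tosses always makes it accept. If the claim is false, it rejects with probability at least $1/2$, for every prover and all initial values of the other coins.*

*Proof.* See Appendix C. ∎

### C. A machine in every block

A *block* is a cell with mark 1 together with the run of cells with mark 0 that follows it. Besides its mark and start field, each cell has a *work symbol* in a finite set $\Gamma$ and two *coins*, one for each direction $\sigma\in\{+,-\}$.

A *route* is a direction together with one of six lanes. Given a block and a direction, the last cell of the block in that direction is its *port*. The cells beyond the port are numbered $0,1,2,\dots$.

Our machine has a finite-state head. Its state records a route and a claim $v\in\{0,1\}$, which never change. In a *home state*, it is a deterministic Turing machine on the work symbols of its block, whose ends it senses from the marks. It can also put pebbles on its route. At the port it has the following instructions.

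- *Ask.* If cell 0 has no pebble, enter one of two states, as the prover chooses.
- *Open* or *close.* Put pebbles on cells 0 and 1 if both are empty, or remove them if both are present.
- *Depart.* If cell 0 has a pebble, move to cell 1 in an *outbound* state, carrying a command.

An excursion continues by the following rules.

- An outbound head on an empty cell advances one cell.
- An outbound head on a pebble executes its command. It pushes the pebble forward or pulls it back by one cell, provided that cell is empty. Alternatively, it reads the mark, reads the coin for its direction, or tosses that coin. It then enters an *inbound* state, which records any bit read, on the cell just before the pebble.
- An inbound head on an empty cell retreats one cell.
- An inbound head on a pebble at cell 0 of a block moves to that block's port and resumes in a home state.

If no rule applies, the machine stops. By keeping the position of the far pebble in a counter, a block of length $s$ can address $2^{\Omega(s)}$ cells. The machine pulls that pebble back and closes before it asks, accepts or rejects.

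Started on the marked cell of a block of length $s$, it runs this program.

1. Erase the work symbols from left to right, in $s$ *erasing steps*.
2. Accept unless $s=2^j$ with $j\ge j_0$. In the latter case, call the block *active*, and ask for one bit, which is ignored.
3. Let $N=2^{s/8}$. Read the marks of cells $1,\dots,N$ in order, and accept as soon as $s/4$ consecutive zeros appear. Call $\ell\in[1,N-j]$ a *coin cell* if cells $\ell,\dots,\ell+j$ have marks $10^{j-1}1$. Accept if there are fewer than $\sqrt N$ coin cells.
4. Let $t=2^{s/c_0}$. Run the verifier of Lemma 2 on the claim $v$, with the coins of the coin cells as its tape. Denote its input, the first $m=t^2+\log t$ of these coins, by $z^\sigma$.

Here $c_0$ is a power of two, large enough that $\sqrt N$ coins suffice, and $j_0$ is a large constant. The program uses $O(s)$ bits of memory, so it fits in the block when $\Gamma$ is large enough. It takes $2^{O(s)}$ steps.

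We also make it count its excursions on a separate track, and stop on overflow. Thus it makes at most $2^{O(s)}$ excursions from any configuration, reachable or not.

### D. From rules to tiles

Each cell has one further data field for each route, a *pebble sign* $\pi\in\{\pm1\}$. For each state $q$, cell $i$ has a charge coordinate $\tau_{i,q}\in\{\pm1\}$. The coordinates of the home states form one charge field. Those of the outbound and inbound states form one charge field for each route.

Take a rule at a given location. It *touches* the cells whose pebbles it tests or changes. Let $h^-$ be the product of

- the coordinate $\tau_{i,q}$ for the old position and state;
- the indicator that the work symbol has its old value, if the rule uses one;
- the pebble signs of those touched cells that hold a pebble before the step.

Define $h^+$ in the same way after the step, and put $g=h^+-h^-$. There are three modifications. For an erasing step, $g=\gamma h^+-h^-$, where $\gamma\in(0,1)$ is a small rational constant. For reading a coin with outcome $b$, multiply $g$ by the indicator that the coin equals $b$. Acceptance is a final rule, with $g=-h^-$. Rejection has no rule.

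The tile of the rule occupies the charge fields that appear in $g$, the work symbol used, the pebble signs of *all* touched cells, and any coin read or tossed. Conditions on marks form its guard. Its density relative to the uniform law is $1+g/2$. For every rule **except ask**, we also include the tile with density $1-g/2$.

Finally, for each route and each $v$ there is a *claim tile*. It occupies the start field and home charge of a marked cell. With probability $1/2$, the start field is 0 and the charge is uniform. Otherwise, the start field is uniform on $\{1,2\}$, and the charge independently has density $1+\eta\tau^*$. Here $\tau^*$ is the coordinate of the initial state for that route and claim, and $\eta=1/(8|\Gamma|+2)$.

By Definition 2, a marked cell whose start field equals 0 must carry a claim tile.

**Example 1.** Suppose the head only walks to the right. The average of the densities $1+(\tau_{i+1}-\tau_i)/2$ over $0\le i<T$ is $1+(\tau_T-\tau_0)/(2T)$. So a mixture of local tiles can carry a bias along a computation. A claim creates a bias, and acceptance removes it.

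**Remark 1.** Every symbol occurs throughout a random tape, so a machine cannot recognize a marker that it has written there. We instead represent a pebble by a factor $\pi$ in a correlation. Products of distinct signs are orthogonal, and this gives the machine the effect of an empty tape.

### E. Achievability via exact tiling

**Proposition 1.** *For small enough $\gamma$, this tile system is exact.*

*Proof.* See Appendix D. ∎

A cell may lie within range of arbitrarily many machines. The proof shows that twelve routes suffice, because each machine can choose its less crowded side.

### F. Infeasibility via a test function

Fix a cell $i$ and an active length $s$. Let $\mathcal B$ be the event that a block of length $s$ starts at $i$, and that its program reaches step 4 in both directions. This event depends only on marks. On $\mathcal B$, a claim tile at $i$ with direction $\sigma$ and claim $v$ is *false* if $v\ne f(z^\sigma)$, and *true* otherwise.

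**Proposition 2.** *There is a function $\Phi$ of the cells within distance $2^{O(s)}$ of $i$, with $|\Phi|\le2^{O(s)}$ and mean zero under the uniform law, such that every pattern satisfies*
$$\mathbb E_{P_\Pi}\Phi\ \ge\ \frac{\eta\gamma^s}{4}\,P_\Pi(\mathcal B,\ \text{there is a false claim tile at } i).\tag{1}$$

*Proof.* See Appendix E. ∎

Lemma 1 and Proposition 1 give Theorem 2(a). With Proposition 2, they show that a nearly optimal code displays values of $f$ in its output. Appendix F deduces Theorem 2(b).

## V. Consequences

Deciding quantified Boolean formulas is PSPACE-complete, so Theorems 1 and 2 give the following.

**Corollary 1.** *These statements are equivalent.*

1. *$\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*
2. *Every finite-alphabet subjective distortion problem with rational $p_X$ and $d$ has polynomial gap at every $D$ with $R(D)<\infty$.*
3. *The problem of Theorem 2 has polynomial gap at $D=0$.*

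Thus the complexity assumption cannot be removed without proving it. If quantified Boolean formulas need circuits of size $2^{t^{\Omega(1)}}$ for all large $t$, Theorem 2 gives $S(\varepsilon)\ge2^{(1/\varepsilon)^{\Omega(1)}}$.

**Remark 2.** In our problem, zero distortion confines $X$ to $M$ values given $Y$. Hence the relaxation bound of [1] satisfies $\mathtt R_{O_1}(0)=R(0)$. A single-letter bound can therefore be exactly tight while, unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, no agent approaches it with polynomial gap.

Our lower bound is proved at $D=0$ and for large alphabets. It does not decide whether the binary example in [1] has polynomial gap.

## Appendix

### A. Proof of Theorem 1

Rescale so that $0\le d\le1$, and write $R=R(D)$. It suffices to construct an $O(\varepsilon)$-code when $1/\varepsilon$ is a large integer. Put $B=\lceil(R+1)/\varepsilon\rceil$ and $k=(B/\varepsilon)^2$. In this proof, $X$ and $Y$ denote words of length $k$.

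There is a channel $W$ with $I(X;Y)\le kR$ and $\mathbb E\bar d\le D+1/k$. To obtain it, cut long, nearly optimal codes into segments of length $k$, average the channels of the segments, and pass to a limit. Mutual information is superadditive over independent source segments and convex in the channel. Replacing the symbol before a segment by $y_0$ costs at most $1/k$.

*A reproduction law.* Define
$$G_\beta(q)=-\mathbb E\log\sum_yq(y)2^{-\beta k\bar d(X,y)}.$$
Fix $\beta\in\{0,1/k,\dots,B\}$, and let $K(x,y)=2^{-\lceil\beta k\bar d(x,y)\rceil}$. Let $q_0$ be $|\mathcal Y|^{-k}$ rounded down to a power of two. Put
$$Z_j(x)=\sum_yq_j(y)K(x,y),\qquad u_j(y)=\mathbb E\frac{K(X,y)}{Z_j(X)}.$$
Compute $q_{j+1}$ as $q_ju_j$, but round $Z_j$ up, and the result down, to powers of two. Then $q_ju_j/4\le q_{j+1}\le q_ju_j$, and each $q_j$ has mass at most one.

Let $(X,Y)$ be distributed according to $W$. Jensen's inequality, conditionally on $Y$, gives
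$$\mathbb E\log u_j(Y)\ge-\mathbb E\log Z_j(X)-I(X;Y)+\mathbb E\log K(X,Y)\ge G_\beta(q_j)-k(R+\beta D)-B-1.$$
Let $T=\lceil k\log|\mathcal Y|\rceil+1$. Summed over $j<T$, the left side is at most $2T+\mathbb E\log(q_T(Y)/q_0(Y))\le3T$. So some $j<T$ has $G_\beta(q_j)\le k(R+\beta D)+B+4$.

Add all the $q_j$, over $j<T$ and over the grid of $\beta$. Divide by the least power of two that is at least their number, and give the missing mass to one word. Call the resulting law $q$. Since $G_\beta$ is $k$-Lipschitz in $\beta$, and $B+O(\log k)\le k\varepsilon$,
$$G_\beta(q)\le k(R+\beta D+\varepsilon)\qquad\text{for all }\beta\in[0,B].$$
All numbers above have polynomially many bits. Each $q_{j+1}(y)$ is computed by looping over words and recomputing values of $q_j$. The recursion has depth $T$, so $q$ is computable in polynomial space.

*A test channel.* We have $G_\beta(q)=\min_V\{D_{\rm KL}(V\|q\mid p_X^k)+\beta k\,\mathbb E_V\bar d\}$. By the minimax theorem, some channel $V$ satisfies
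$$\tfrac1kD_{\rm KL}(V\|q\mid p_X^k)+B(\mathbb E_V\bar d-D)_+\le R+\varepsilon.$$
In particular, $\mathbb E_V\bar d\le D+\varepsilon$.

*A code.* The second moment of $\log(V(Y|X)/q(Y))$ is polynomially bounded. Take $l=\varepsilon^{-O(1)}$ independent copies, and put $n=kl$. By Chebyshev's inequality, with probability at least $1-\varepsilon$ these logarithms sum to at most $n(R+2\varepsilon)$, and the concatenation has distortion at most $D+3\varepsilon$. Changing measure, we get
$$q^{\otimes l}\{y^n:\bar d(x^n,y^n)\le D+3\varepsilon\}\ge2^{-n(R+2\varepsilon)-1}$$
for all $x^n$ outside a set of probability $2\varepsilon$.

Draw $2^{\lceil n(R+3\varepsilon)\rceil}$ pairwise independent codewords from $q^{\otimes l}$. They all miss this set of $y^n$ with probability at most $2^{1-n\varepsilon}\le\varepsilon$. So minimum-distortion encoding has expected distortion at most $D+6\varepsilon$.

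Since $q$ is dyadic, its inverse distribution function samples it exactly from polynomially many bits, in polynomial space. Generate codeword number $i$ from the bits of $ai+b$, where $a,b$ are uniform in a large enough binary field. Fix a good pair $(a,b)$ as advice, along with the field and the integer parameters. Decoding and exhaustive encoding then use polynomial space. ∎

### B. Proof of Lemma 1

Identify the values of each field with a cyclic group, and let $G$ be the product of these groups. A source letter is
$$x_i=(e_i^0,e_i^1,e_i^2,e_i^3,u_i)\in G^4\times\mathbb Z_M.$$
The content of cell $i$ is $e_i^0+e_{i-1}^1+e_{i-2}^2+e_{i-3}^3$. These contents are independent and uniform.

In a pattern, regard each revealed field and each unoccupied charge field as a one-field tile. Every field then belongs to exactly one tile. If a tile with leftmost cell $i$ contains a field of cell $i+k$, call that field's component of $e_i^k$ *hidden*. All other components are *disclosed*. Each field thus has one hidden summand and three disclosed summands.

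The *label* at $i$ consists of the tiles with leftmost cell $i$, values for the disclosed components of $x_i$, and an offset in $\mathbb Z_M$. Given the nearby labels, the hidden components of $x_i$ are in bijection with the values $\xi$ of the fields in these tiles.

Let $K_i(\xi)$ be the product of the laws of these tiles, and let $M$ be a common denominator of all such products. Let $A$ be the set of letters $x_i$ that agree with the disclosed values and satisfy
$$u_i\in\text{offset}+\{1,\dots,MK_i(\xi)\}.$$
Then $|A|=M$, and a uniform element of $A$ gives $\xi$ the law $K_i$.

A reproduction letter $y$ is a string of 25 consecutive labels that can arise from a pattern. Let $A_y$ be the set $A$ of its central position. Put $\rho(x,y)=\mathbf 1\{x\notin A_y\}$. Put $c(y,y')=0$ if $y$ continues $y'$ by one position, and $c(y,y')=1$ otherwise. Fix any $y_0$, and write $R_0=\log(|\mathcal X|/M)$.

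*Achievability.* Take a random pattern whose averaged law on cells $1,\dots,n+3$ is uniform. Choose all disclosed values and offsets uniformly, which determines the $Y_i$. Then choose the $X_i$ independently and uniformly in $A_{Y_i}$.

Given the pattern and the fields, the summands of each field are uniform subject to their sum. The random offsets make the $u_i$ independent and uniform. So $X^n$ is i.i.d. uniform, $I(X^n;Y^n)=nR_0$, and only the first transition can incur distortion. Apply Shannon's theorem [2] to words of length $n$, charging 1 for each junction. Letting $n\to\infty$ gives $R(0)\le R_0$.

*Converse.* Let $Q(\cdot|y)$ be uniform on $A_y$ with probability $1-\varepsilon$, and uniform on $\mathcal X$ otherwise. A code of rate $R$ whose average $\rho$-distortion is at most $\varepsilon$ satisfies
$$0\le D_{\rm KL}\Big(P_{X^n|Y^n}\Big\|\prod_iQ(\cdot|Y_i)\,\Big|\,P_{Y^n}\Big)\le n\Big(R-R_0+\log\frac1{1-\varepsilon}+\varepsilon\log\frac{|\mathcal X|}{\varepsilon}\Big),\tag{2}$$
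because $H(X^n|Y^n)\ge n(\log|\mathcal X|-R)$. Hence $R(0)\ge R_0$, with or without $c$.

*The scalar quantizer.* Consider patterns with all marks 0 and no tile from the system. Their sets $A_y$ leave the charge components of $e^0$ free, fix the other components, and confine $u$ to an interval whose length divides $M$. By varying the disclosed values in nearby labels and the offset, we obtain every such set. A subfamily partitions $\mathcal X$. This proves (a).

*The interval.* For an $\varepsilon$-code, the right side of (2) is $O(n\varepsilon\log(1/\varepsilon))$. Divergence from a product law is superadditive over disjoint windows. So some window $J$ of length $\Lambda+3$ has conditional divergence $O(\Lambda\varepsilon\log(1/\varepsilon))$ and expected total distortion $O(\Lambda\varepsilon\log(1/\varepsilon))$. Let $I$ be $J$ without its first three positions.

When no switching cost is paid in $J$, its labels are consistent. Keep the tiles whose leftmost cell is in $J$, and the nearby marks. Extend them to a pattern $\Pi$ by revealing all other data fields, with start fields equal to 1. When a switching cost is paid, take any pattern.

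By Pinsker's inequality, replacing $X_J$ by independent uniform elements of the sets $A_{Y_i}$ changes the joint law by the stated amount. After this replacement, and when the labels are consistent, the fields on $I$ have law $P_\Pi$. ∎

### C. Proof of Lemma 2

We check that the protocol of [12], [13] can run in logarithmic space. Quantified formulas with a conjunctive normal form matrix are PSPACE-complete under log-space reductions [21]. So the claim reduces to such a formula, any bit of which can be recomputed from $z$ and $v$ when needed.

Replace each occurrence of a variable by a new innermost existential variable. Tie the copies to the original by a chain of equalities. Every variable now occurs at most five times. The product $P$ of the arithmetized clauses has degree at most five in each variable.

Starting from $P$, linearize all free variables, eliminate the innermost quantifier, and repeat. This gives polynomials $P=P_J,P_{J-1},\dots,P_0$, where $J$ is polynomial in $m$ and $P_0$ is the truth value. Each step acts on one variable $w$, replacing $q(w)$ by one of
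$$q(0)q(1),\qquad 1-(1-q(0))(1-q(1)),\qquad(1-w)q(0)+wq(1).$$
All individual degrees stay at most five. Work in a binary field of size between $10J$ and $20J$.

The verifier begins with the assertion $P_0=1$. In round $j$, it holds an asserted value of $P_{j-1}$ at the current point. It asks for the six coefficients of the relevant univariate restriction $q$ of $P_j$, and checks them against the assertion. It then tosses fresh coins for a new value of $w$, and takes $q(w)$ as its next assertion. At the end, it evaluates $P$ clause by clause.

It stores only a constant number of counters and field elements, since the current point can be reread from the coins. An honest prover always passes. A false assertion turns into a true one with probability at most $5/(10J)$ per round. ∎

### D. Proof of Proposition 1

Draw the marks of cells $1,\dots,n$ uniformly. Give cell $n+1$ mark 1 and start field 1, and give all other cells mark 0. We condition on the marks throughout.

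A *partial pattern* places some tiles and reveals some data fields. Under its law, all unused fields are independent and uniform. Begin with only the fields just specified. For each block starting in $[1,n]$, we replace the current partial pattern by a mixture of extensions with the same averaged law. Each extension treats that block's start field as Definition 2 requires. At the end, we reveal all unused data fields at random.

*Step 1: one block.* Fix a block $A$ of length $s$ and a route. Suppose that no field which its program can use on this route has been used yet. Let $v=f(z^\sigma)$ if the program reaches step 4, and $v=0$ otherwise. Let $\tau^*$ be the coordinate of the corresponding initial state. The choice of coordinate depends on $z^\sigma$.

With probability $2/3$, reveal $z^\sigma$, if it is defined, and place the claim tile for $v$. With probability $1/3$, reveal the start field as a uniform element of $\{1,2\}$, and give the other fields the density $1-\eta\tau^*$. The two biases cancel, and the average law is uniform. It remains to express $1-\eta\tau^*$ as a mixture of partial patterns.

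A *configuration* $\omega$ specifies the state, the head position, the work symbols of $A$, and the pebble set. Define
$$h_\omega=\tau_{\text{position},\text{state}}\cdot\mathbf 1\{\text{the work symbols of }A\text{ agree with }\omega\}\cdot\prod_{\ell\text{ pebbled}}\pi_\ell.\tag{3}$$
Then $\tau^*$ is the sum of $h_\omega$ over the $|\Gamma|^s$ initial configurations.

Fix the values $r$ of the coins in the coin cells. Run the machine with the honest prover from each initial configuration, letting each toss produce the value given by $r$. Every run accepts. Weight each step by $\gamma^k$, where $k$ is the number of earlier erasing steps. Telescoping along the runs gives
$$-\tau^*=\sum_ea_e(r)\,\chi_e\,g_e.\tag{4}$$
Here $e$ ranges over applications of a rule to a configuration, and $g_e$ is the function of that rule. The number $a_e(r)\ge0$ is the total weight of $e$ in the runs. The factor $\chi_e\in\{0,\pm1\}$ collects the work-symbol indicators and pebble signs in (3) that lie outside the tile.

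We may take $a_e$ to be independent of any coin that the tile occupies. For a read with outcome $b$, evaluate $a_e$ with that coin set to $b$. This does not change (4), since $g_e$ vanishes otherwise. For a toss, independence holds already, because the coin is tossed only once and has had no earlier influence on the run.

Next we bound $\sum_ea_e|\chi_e|$. An erasing step preceded by $k$ others has $a_e\le(\gamma|\Gamma|)^k$. At any given values of the fields, at most $2|\Gamma|$ such steps have $\chi_e\ne0$. There are $2^{O(s)}$ possible later steps, each with $a_e\le(\gamma|\Gamma|)^s2^{O(s)}$. The implied constants do not depend on $\gamma$. So for small $\gamma$, and for all $s$,
$$\sum_ea_e|\chi_e|\le4|\Gamma|+1=\frac1{2\eta}.$$
By (4),
$$1-\eta\tau^*=\sum_e2\eta a_e|\chi_e|\Big(1+\frac{\chi_eg_e}2\Big)+\Big(1-\sum_e2\eta a_e|\chi_e|\Big).\tag{5}$$

In term $e$, reveal the fields on which $a_e$ and $\chi_e$ depend. What remains is a nonnegative multiple of $1\pm g_e/2$. If $e$ is an ask, there are no pebbles, so the sign is $+$. Each term is therefore a mixture of permitted extensions. The last term is a nonnegative function of the work symbols and coins alone, and we reveal those.

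Each extension uses only the start field, work symbols and home charges of $A$, the coins in its coin cells, and route fields in at most five cells. Three of these cells may belong to the tile, and two to the pebbles. Inactive blocks use no coins or route fields. Coins are used only if the program reaches step 4.

*Step 2: coins are not shared.* Suppose two blocks reach step 4 in the same direction and share a coin cell. The marks following that cell determine $j$, so the blocks have the same length $s$. The nearer block then lies within cells $0,\dots,N$ of the farther one. The farther one would have seen $s/4$ consecutive zeros and accepted, a contradiction.

*Step 3: a free route exists.* Process the blocks in order of nonincreasing length. The midpoints of the active blocks already processed cut the line into *territories*. An *obstacle* is a pair (cell, route) whose pebble sign or route charge has been used. We maintain at most ten obstacles in each territory.

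The midpoint of the next active block divides its territory into two parts. One part has at most five obstacles, so one of the six routes in that direction has none there. Choose this route.

The program stays inside the chosen part. Indeed, any processed block has length at least $s$. Step 3 of the program stops within the first $s/4+1$ cells of such a block, which is before its midpoint.

Thus Step 1 applies. It adds at most five obstacles to the chosen part and none to the other, which preserves the bound. ∎

### E. Proof of Proposition 2

Marks are fixed in every pattern. Set $\Phi=0$ outside $\mathcal B$. On $\mathcal B$, let $A$ be the block starting at $i$. Say that a configuration *belongs to $A$* if, with cells numbered from $A$ along the route of its state, it has one of these forms for some $\ell\ge1$:

- a home state with the head in $A$, and pebble set $\emptyset$ or $\{0,\ell\}$;
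- an outbound state with the head in $[1,\ell]$, and pebble set $\{0,\ell\}$;
- an inbound state with the head in $[0,\ell-1]$, and pebble set $\{0,\ell\}$.

This class is closed under all rules, at all locations, both forward and backward. Forward closure is immediate.

For backward closure, first consider an outbound head. It came from an empty cell, or it departed across a pebble directly behind it. That pebble can only be at cell 0, so the departure was from $A$.

An inbound head came from an empty cell, or from a command that left a pebble directly ahead of it, at $\ell$. If that command was a push, it left cell $\ell-1$ empty, so $\ell-1\ge1$.

Finally, a home state in $A$ arises only from a step in $A$ or from a return across cell 0. Opening and closing exchange the pebble sets $\emptyset$ and $\{0,1\}$.

For $\omega$ belonging to $A$, and given values of the coins, define
$$V(\omega)=\inf_{\text{provers}}\mathbb E\Big[\gamma^{\#\text{erasing steps}}\,\mathbf 1\{\text{the run from }\omega\text{ rejects with no pebbles}\}\Big],$$
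where tosses now produce fresh random bits. Put
$$\Phi=\sum_{\omega\text{ belonging to }A}V(\omega)\,h_\omega.$$

There are at most $2^{O(s)}$ excursions in any run, and each moves the far pebble by at most one cell. So $V(\omega)=0$ unless $\omega$ has no pebbles or $\ell\le2^{O(s)}$. This gives the bounds on the size and range of $\Phi$. The function $\Phi$ is linear in the charge coordinates, with coefficients depending only on data. Hence its uniform mean is zero.

By the same linearity, $\mathbb E_{P_\Pi}\Phi$ is a sum of contributions from the tiles of $\Pi$. Unoccupied charges contribute zero. A tile of density $1\pm g/2$ contributes $\pm\frac12$ times the uniform average of $\Phi g$ over its own fields, averaged in turn over the other fields.

Fix those other fields. Distinct charge coordinates are orthogonal, and so are distinct products of the occupied pebble signs. The inner average therefore selects the configurations that match the two sides of the rule. By closure, they come in pairs $\omega\to\omega'$. Each pair contributes a nonnegative factor, times the product of its pebble signs outside the tile, times one of the following:

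- $V(\omega')-V(\omega)=0$, for an ordinary step or a read with the specified outcome;
- $\gamma V(\omega')-V(\omega)=0$, for an erasing step;
- the average of $V(\omega')-V(\omega)$ over the coin, which is 0, for a toss;
- $V(\omega')-V(\omega)\ge0$, for an ask.

For an ask, cell 0 is empty. So there are no pebbles, and the product of signs is 1. Moreover, only the tile $1+g/2$ exists. Acceptance contributes zero, since $V=0$ there. Thus every tile of a rule makes a nonnegative contribution.

Claim tiles away from $i$ contribute zero. A claim tile at $i$ contributes $\eta/2$ times the mean of the coefficient of $\tau^*$ in $\Phi$. An initial configuration with pebbles has $V=0$, because it stops at the ask in step 2. So this coefficient is the value $V$ of an initial configuration without pebbles. It is nonnegative, and by Lemma 2 it is at least $\gamma^s/2$ when the claim is false. This proves (1). ∎

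### F. Proof of Theorem 2(b)

Fix a large active length $s=2^j$, with $t=2^{s/c_0}$ and $m=t^2+\log t$. Take an $\varepsilon$-code of size $S(\varepsilon)$. Apply Lemma 1 with $\Lambda=2^{O(s)}$, large enough that $I$ contains all cells relevant to $\Phi$ and $\mathcal B$ for its central cell $i$. Let $\delta$ be the resulting bound on total variation.

*The code makes true claims.* Under the source, $\mathbb E\Phi=0$. By Lemma 1 and (1), the probability that $\mathcal B$ holds and $Y_i$ lists a false claim is at most $2^{O(s)}\delta$.

Let $\mathcal B'$ be the event that $\mathcal B$ holds and the start field at $i$ is 0. Under any pattern, this event forces a claim tile. So the probability that $\mathcal B'$ holds and $Y_i$ lists no claim is at most $\delta$.

A block of length $s$ starts at $i$ with probability $2^{-s-1}$. Given this, step 3 finds $s/4$ consecutive zeros in a given direction with probability at most $N2^{-s/4}=o(1)$. Each of $\lfloor N/(j+1)\rfloor$ disjoint windows independently supplies a coin cell with probability $1/(2s)$. So there are at least $\sqrt N$ coin cells with probability $1-o(1)$. Hence $\Pr(\mathcal B')\ge2^{-s-4}$.

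We can therefore choose $\varepsilon=2^{-O(s)}=t^{-O(1)}$ so that
$$\Pr(Y_i\text{ lists a true claim}\mid\mathcal B')\ge1-m^{-6}.\tag{6}$$

*A circuit for most inputs.* Given $\mathcal B'$, the strings $z^+$ and $z^-$ are independent and uniform. Conditionally on $\mathcal B'$ and $z^\sigma=z$, let $\alpha_\sigma(z)$ be the probability of a true claim in direction $\sigma$. Let $\beta_\sigma(z)$ be the probability of a false one.

Let $L_\sigma=\{z:\alpha_\sigma(z)<m^{-3}\}$. By (6) and independence,
$$\Pr(L_+)\Pr(L_-)\le m^{-6}+2m^{-3}.$$
So some direction $\sigma$ has $\Pr(L_\sigma)\le2m^{-3/2}$. By (6) and Markov's inequality, $\beta_\sigma(z)\le m^{-3}/2$ outside a fraction $2m^{-3}$ of inputs. For large $m$, it follows that
$$\alpha_\sigma(z)-\beta_\sigma(z)\ge m^{-3}/2\tag{7}$$
for all but a fraction $1/(20m)$ of inputs $z$.

Given $z$, draw $X^n$ conditionally on $\mathcal B'$. Adjust the coin components of $e^0$ in the first $m$ coin cells so that $z^\sigma=z$. This changes no other field, and gives the source its conditional law. Run the encoder and decoder, and record any claim in direction $\sigma$ listed by $Y_i$.

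Repeat this $O(m^7)$ times and take the majority of the recorded claims. For each $z$ satisfying (7), Hoeffding's inequality makes the error probability less than $2^{-m}$. So one choice of the draws works for all such $z$. Fixing it gives a circuit of size $m^{O(1)}S(\varepsilon)$ that computes $f$ on all but a fraction $1/(20m)$ of inputs.

*A circuit for all formulas.* We use the self-correction argument of [22]. The polynomial $\widehat Q_t$ has degree at most $t$. Its value at any point is determined by its values at $t+1$ other points of a random line through it, and each of those points is uniform. The circuit computes all their bits correctly except with probability at most $t(t+1)/(20m)\le1/10$.

Repeating this and fixing the randomness gives a circuit of size $t^{O(1)}S(t^{-O(1)})$ for all formulas of length $t$.

Finally, increasing $j$ by one squares $t$. Any large length can thus be padded to an available length that is at most its square. Since $S(\varepsilon)$ is nonincreasing in $\varepsilon$, the theorem follows. ∎
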